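\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xcolor}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\pmc}{\mathcal{D}}
\newcommand{\prob}{\mathcal{P}}
\newcommand{\spec}[1]{\mathbb{P}_{#1}(\lozenge T)}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\newcommand{\statement}[1]{\begin{center}\fcolorbox{black}{black!10}{\parbox{0.93\linewidth}{#1}}\end{center}}

\title{Covering Parameter Spaces of Unbounded Dimension\\[4pt]
\large Approximate Synthesis in Polynomial Time for Markov Chains of Bounded Width}
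\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reachability specification divides the parameter space of a parametric Markov chain into the values that satisfy it and those that do not. Approximate synthesis asks for two unions of boxes, one inside each part, that together cover all but a fraction $\eta$ of a given rectangular region. Existing procedures enumerate the boxes and are exponential in the number of parameters.
This paper solves the problem in deterministic time polynomial in the model size and $1/\eta$, for arbitrarily many parameters, on chains with polynomial transition probabilities and bounded width. This class includes all chains whose graph of states and parameters has bounded treewidth. The unions are represented by tree automata, and every point in them is classified correctly. The guarantee holds for every threshold. It needs no margin between the reachability probability and the threshold, and the region need not be graph preserving.
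Verifying a single box remains coNP-hard on the same class. We also show that explicit lists of boxes, unbounded width, and nondeterminism each force covers of exponential size.

\medskip\noindent\textbf{Keywords} Parameter Synthesis $\cdot$ Markov Chains $\cdot$ Probabilistic Model Checking $\cdot$ Treewidth $\cdot$ Decision Diagrams
\end{abstract}

\section{Introduction}

\paragraph{Parameter spaces.}
A parametric Markov chain (pMC) leaves quantities such as failure probabilities or coin biases open. A designer then wants a map of the parameter space that shows where a requirement is met and where it is violated. Junges et al.~\cite{source} give an extensive account of how to compute such maps. The exact border is a complicated algebraic surface, so their central notion is \emph{approximate synthesis}: most of the space is to be covered by simple regions, each of which provably lies on one side of the border.

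\paragraph{Many parameters.}
The procedure of~\cite{source} proposes a box, passes it to a verification engine, and splits it if the engine fails. This works well for a few parameters. With many parameters it meets two obstacles: the number of boxes is exponential, and verifying even one box is intractable~\cite{JKPW}. The authors of~\cite{source} accordingly place such models outside the scope of their methods. They ask for algorithms that use the structure of the model. They also ask how to avoid the exponential case distinction that arises when transitions may vanish inside the region.

\paragraph{Structure.}
A model often has many parameters because it has many components, each with its own unknowns. If the components are connected through small interfaces, it is natural to try dynamic programming with rounded probabilities. Here a third obstacle appears. Rounding approximates the \emph{value} of the reachability probability, whereas the problem asks for a large \emph{volume} of correctly classified points. The first does not give the second.

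\begin{example}[Parity chains]\label{ex:parity}
Let $g_1,\dots,g_n$ be polynomials with values in $[-1,1]$ on the unit cube. Their \emph{parity chain} has states $(j,b)$ for $0\le j\le n$ and $b\in\{0,1\}$. From $(j{-}1,b)$ it moves to $(j,b)$ with probability $(1+g_j)/2$, and otherwise to $(j,1{-}b)$. The probability of reaching $(n,0)$ from $(0,0)$ is
\[ f=\tfrac12+\tfrac12\,g_1\cdots g_n . \]
Take $d$ parameters, $n=d-1$, $g_j=u_j-u_{j+1}$, and the threshold $\frac12$. Consecutive stages share two states and one parameter, so the structure is very simple. Yet the mean of $|f-\frac12|$ over the cube is at most $3^{-\lfloor d/2\rfloor}$. Knowing $f$ up to an inverse polynomial error is therefore guaranteed to decide only an exponentially small part of the space.
\end{example}

\subsection{Problem statement}
We consider the problem of~\cite{source}, with the coverage written as $1-\eta$.

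\statement{\textbf{The approximate synthesis problem.}
The input is a pMC, a box $R$ of parameter values, a reachability specification $\varphi$, and $\eta>0$. Find unions of boxes $R_a,R_r\subseteq R$ such that $\varphi$ holds everywhere in $R_a$ and nowhere in $R_r$, and $R_a\cup R_r$ has at least $1-\eta$ times the volume of $R$.}

\noindent
The \emph{width} of a pMC bounds the number of states and parameters that its parts share in a hierarchical decomposition, and the number of parameters of an undivided part. It places no bound on the total number of parameters, on how often a parameter occurs, or on the nesting of cycles.

\statement{\textbf{Main result.}
For pMCs with polynomial transition probabilities and a given decomposition of bounded width, approximate synthesis can be solved deterministically in time polynomial in the input size and $1/\eta$. The sets $R_a$ and $R_r$ are output as a tree automaton that reads one interval for each parameter.}

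\subsection{Solution approach}

\paragraph{A sign problem.}
Whether $\varphi$ holds is determined by the sign of a determinant. Along a decomposition of bounded width, this determinant is computed by bilinear operations on vectors of bounded dimension. The computation may cancel all but an exponentially small part of its intermediate values.

\paragraph{Rounding in adapted coordinates.}
At each node of the decomposition we compute a small representative sample of the vectors that occur there. The hyperplanes spanned by the sample supply polynomially many coordinate systems. Every vector is rounded in a system chosen for it. The key property is that, \emph{whatever} the rest of the chain does with the vector, the rounding causes a small relative error for most parameter values. The same sample size suffices at every node.

\paragraph{Soundness.}
Each rounded vector carries an ellipsoid that contains the true vector. A verdict is given only if the final ellipsoid determines the sign. The exceptional parameter values thus reduce the coverage, but are never misclassified. The rounded pairs of a vector and an ellipsoid are the states of the automaton.

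\subsection{Overview of the paper}
Section~\ref{sec:prelim} fixes notation and collects the tools we use. Section~\ref{sec:formal} defines width and box automata and states the main theorem. Section~\ref{sec:networks} reduces it to a theorem on the sign of bilinear networks, which is proved in Section~\ref{sec:cover}. Section~\ref{sec:limits} gives lower bounds. Related work follows in Section~\ref{sec:related}, and open questions in Section~\ref{sec:conclusion}.

\subsection{Contributions of this paper}
The main contribution is Theorem~\ref{thm:main}. To our knowledge, it is the first polynomial bound for approximate synthesis on a structurally defined class of pMCs with an unbounded number of parameters. It requires neither a margin around the threshold nor graph preservation. The underlying Theorem~\ref{thm:sign} does not refer to probabilities and applies to any polynomial computed by a bilinear network of bounded dimension and width.

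On the same class of pMCs, verification is coNP-hard (Proposition~\ref{prop:hard}). Unless $\mathrm P=\mathrm{NP}$, covering is thus easier than the verification problem to which it is usually reduced. Propositions~\ref{prop:boxes}--\ref{prop:mdp} show unconditionally that the succinct output, the bound on the width, and the restriction to chains cannot be dropped.

The result is a complexity bound. The degree of our polynomial is exponential in the width, and we make no claim about practical performance.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notations}
Vectors are columns, $e_1,\dots,e_D$ are the unit vectors of $\R^D$, and $|x|$ is the Euclidean norm. For symmetric matrices, $A\preceq A'$ means that $A'-A$ is positive semidefinite. The Kronecker product $\otimes$ and the pairing $\tr(AC)$ are monotone in both arguments on positive semidefinite matrices. A symmetric $D\times D$ matrix with entries in $[-\eps,\eps]$ lies between $-D\eps I$ and $D\eps I$. All trees are rooted, have at least two leaves, and have exactly two children at each inner node. The children of $v$ are written $v'$ and $v''$.

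\begin{fact}\label{fact:volume}
Let $y_1,\dots,y_D$ maximise $|\det(y_1,\dots,y_D)|$ within a finite set that spans $\R^D$. Then every member of the set is a linear combination of $y_1,\dots,y_D$ with coefficients in $[-1,1]$.
\end{fact}

\begin{fact}\label{fact:sum}
If $y_iy_i\tp\preceq\kappa_iQ_i$ with $\kappa_i\ge0$ and $Q_i\succeq0$, then $y=\sum_iy_i$ satisfies $yy\tp\preceq(\sum_i\kappa_i)(\sum_iQ_i)$.
\end{fact}

\noindent
The first fact is Cramer's rule, and we call $y_1,\dots,y_D$ a \emph{basis of maximal volume}. The second follows from $|\ell\tp y|\le\sum_i(\kappa_i\,\ell\tp Q_i\ell)^{1/2}$ and the Cauchy--Schwarz inequality.

\subsection{Parametric Markov chains}
\begin{definition}[pMC]
A \emph{pMC} $\pmc=(S,V,s_I,\prob)$ consists of finite sets $S$ of states and $V$ of parameters, an initial state $s_I$, and a function $\prob\colon S\times S\to\Q[V]$. A \emph{transition} is a pair $(s,t)$ with $\prob(s,t)\not\equiv0$.
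\end{definition}

An instantiation $u\in\R^V$ is \emph{well-defined} if substituting it turns $\prob$ into a stochastic matrix. The resulting Markov chain is $\pmc[u]$. The instantiation is \emph{graph preserving} if, in addition, no transition gets probability zero. A \emph{well-defined box} is a set $R=\prod_{p\in V}[a_p,b_p]$ of well-defined instantiations, with rational $a_p<b_p$.

For $T\subseteq S$, let $f(u)$ be the probability of reaching $T$ from $s_I$ in $\pmc[u]$. The specification $\varphi=\spec{\sim\lambda}$, with $\lambda\in\Q$ and ${\sim}\in\{<,\le,\ge,>\}$, holds at $u$ if $f(u)\sim\lambda$. Let $S^?$ be the set of states outside $T$ from which a path of transitions leads to $T$. We assume $s_I\in S^?$, since $f$ is constant otherwise. In all inputs, rational numbers are written in binary and exponents in unary.

\subsection{Tools from geometry}
The \emph{density} of a set $E$ in a finite nonempty set $\Omega$ is $|E\cap\Omega|/|\Omega|$. We use the following published results.

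\begin{fact}[{\cite[Ch.~4]{Chazelle}}]\label{fact:approx}
Given $K\ge2$ subsets of a finite set $\Omega$ and $\delta\in(0,1)$, one can compute in deterministic polynomial time a nonempty $\Sigma\subseteq\Omega$ of size $O(\delta^{-2}\log K)$ such that the densities of each given set in $\Sigma$ and in $\Omega$ differ by at most $\delta$.
\end{fact}

\begin{fact}[\cite{BPR}]\label{fact:fixed}
Fix $k$. The subsets of a finite set of points in $\Q^k$ that are cut out by open halfspaces are polynomially many and can be listed in polynomial time. Whether a rational polynomial in $k$ variables has a zero in a closed rational box is decidable in polynomial time.
\end{fact}

\begin{fact}[\cite{Schwartz,Milnor}]\label{fact:zeros}
Let $g\not\equiv0$ be a real polynomial of degree at most $e\ge1$ in $k\ge1$ variables. For finite $\Gamma\subseteq\R$, its zeros have density at most $e/|\Gamma|$ in $\Gamma^k$. Its zero set in $\R^k$ has at most $e(2e-1)^{k-1}$ connected components.
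\end{fact}

\begin{lemma}\label{lem:grid}
Divide $[0,1]^k$ into $M^k$ closed cubes of side $1/M$. A polynomial $g$ as in Fact~\ref{fact:zeros} has a zero in at most a fraction $(16e)^k/M$ of them.
\end{lemma}
\begin{proof}
For each cube with a zero, take a face of minimal dimension $j$ that contains a zero. At most $e(M+1)^{k-1}$ of these faces are vertices. If $j\ge1$, the boundary of the face has no zero. The zero set of $g$ within the affine hull of the face then has a component in the relative interior of the face. There are $\binom kj(M+1)^{k-j}$ such hulls, each with at most $(2e)^k$ components. In total we have at most $2^k(2e)^k(M+1)^{k-1}$ faces, and each belongs to at most $2^k$ cubes. Now use $M+1\le2M$.
\end{proof}

\section{Formal Problem Statement}\label{sec:formal}
This section describes the class of inputs and the format of the output, and then states the main theorem.

\subsection{Width}
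Only transitions $(s,t)$ with $s\in S^?$ matter, and we ignore all others. Such a transition \emph{involves} the state $s$, the state $t$ if $t\in S^?$, and the parameters that occur in $\prob(s,t)$.

\begin{definition}[Decomposition]
A \emph{decomposition} of $\pmc$ is a tree together with an assignment of each transition to a leaf. A state or parameter is \emph{shared} at a node $v$ if it is involved both in a transition below $v$ and in one that is not below $v$. The decomposition has \emph{width} at most $w$ if at most $w$ states and parameters are shared at each node, and at most $w$ parameters are involved at each leaf.
\end{definition}

\begin{example}
A pMC with $d$ parameters has a decomposition of width $d$: put all transitions on one leaf. The chain of Example~\ref{ex:parity} with $g_j=u_j-u_{j+1}$ has width at most $6$ for every $d$: give each stage a leaf and join the stages in order. In general a leaf may hold an arbitrarily large component, provided that it has few entries, exits and parameters.
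\end{example}

The \emph{interaction graph} has the vertices $S^?\cup V$. Two vertices are adjacent if some transition involves both.

\begin{lemma}\label{lem:treewidth}
Fix $w$. If the interaction graph has treewidth less than $w$, then a decomposition of width at most $w$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Compute a tree decomposition with bags of size at most $w$~\cite{Bodlaender}. The vertices involved in a transition form a clique and so lie in one bag. Attach a new leaf for the transition to that bag, with a copy of the bag. Make the tree binary by duplicating bags and adding empty leaves. Everything shared at a node lies in its bag.
\end{proof}

\subsection{Box automata}
\begin{definition}[Box automaton]
A \emph{box automaton} over $R$ consists of
\begin{itemize}
\item a partition of the range of each parameter into finitely many intervals;
\item a tree in which each inner node $v$ \emph{reads} a set $U_v\subseteq V$, such that the nodes reading any given parameter form a nonempty connected set;
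\item a finite set of \emph{labels} for each node, with a single label for each leaf;
\item for each inner node $v$, a table that maps a label of $v'$, a label of $v''$, and an interval for each parameter in $U_v$ to a label of $v$;
\item a \emph{verdict} for each label of the root.
\end{itemize}
Its \emph{size} is the total number of table entries.
\end{definition}

An instantiation $u\in R$ selects an interval for each parameter. The tables then assign labels from the leaves upwards, and $u$ receives the verdict of the root label. With the verdicts \emph{accept}, \emph{reject} and \emph{unknown}, this partitions $R$ into three finite unions of boxes $R_a$, $R_r$ and $R_o$. The automaton is \emph{sound} if $\varphi$ holds at every point of $R_a$ and at no point of $R_r$. Its \emph{coverage} is the fraction of the volume of $R$ that lies in $R_a\cup R_r$.

Box automata are a tree-shaped variant of decision diagrams. The volumes of the three sets can be computed exactly in polynomial time. Indeed, for a uniformly random $u$, the labels of $v'$ and $v''$ are independent once the intervals of $U_v$ are fixed. The conditional distributions of the labels can therefore be computed bottom-up.

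\subsection{The main theorem}
\begin{theorem}\label{thm:main}
Fix $w$. There is a deterministic algorithm that takes a pMC with a decomposition of width at most $w$, a well-defined box $R$, a specification $\spec{\sim\lambda}$, and a rational $\eta\in(0,1)$, and computes a sound box automaton with coverage at least $1-\eta$. Its running time is polynomial in the input size and $1/\eta$. If the interaction graph has treewidth less than $w$, the decomposition need not be supplied.
\end{theorem}

\begin{corollary}
Under the same assumptions and within the same time bound, one can compute an interval of length at most $\eta$ that contains the fraction of $R$ on which the specification holds.
\end{corollary}

\section{From Markov Chains to Bilinear Networks}\label{sec:networks}
This section isolates the algebraic problem behind Theorem~\ref{thm:main}.

\subsection{Bilinear networks}
\begin{definition}[Network]
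A \emph{network} of dimension $D\ge2$ is a tree with a vector $x_v\in\Q[V]^D$ at each leaf and a matrix $\Phi_v\in\Q^{D\times D^2}$ at each inner node. For inner nodes we put
\[ x_v=\Phi_v\,(x_{v'}\otimes x_{v''}). \]
The network \emph{computes} the first entry $F$ of the vector at the root.

At a leaf $v$, all parameters that occur in $x_v$ are \emph{live}. At an inner node $v$, a parameter is live if it occurs both at a leaf below $v$ and at some other leaf. The \emph{width} is the largest number of live parameters at a node.
\end{definition}

\begin{theorem}\label{thm:sign}
Fix $D$ and $w$. Given a network of dimension $D$ and width at most $w$, and a rational $\eta\in(0,1)$, a deterministic algorithm decides whether $F\equiv0$. If $F\not\equiv0$, it computes a box automaton over $[0,1]^V$ with verdicts $+$, $-$ and unknown such that
\begin{enumerate}
\item $F(u)>0$ for all $u$ with verdict $+$, and $F(u)<0$ for all $u$ with verdict $-$;
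\item the points with verdict unknown have volume at most $\eta$.
\end{enumerate}
The running time is polynomial in the input size and $1/\eta$.
\end{theorem}

\subsection{The specification as a sign}
Let $P$ be the restriction of $\prob$ to $S^?\times S^?$, and let $b(s)=\sum_{t\in T}\prob(s,t)$. With an additional index $*$, define
\[
K=\begin{pmatrix} I-P & b\\ e_{s_I}\tp & \lambda\end{pmatrix},\qquad F_0=\det(I-P),\qquad F_1=\det K .
\]
The next lemma is the reason why graph preservation is not needed.

\begin{lemma}\label{lem:sign}
For every well-defined $u$, either $F_0(u)=F_1(u)=0$, or $F_0(u)>0$ and $F_1(u)=F_0(u)\,(\lambda-f(u))$. The second case holds if $u$ is graph preserving.
\end{lemma}
\begin{proof}
Suppose that $\pmc[u]$ cannot leave some nonempty subset of $S^?$. The rows of $K(u)$ indexed by this subset vanish outside the corresponding columns, and the entries of each row sum to zero. These rows are linearly dependent, so both determinants vanish. By the definition of $S^?$, this does not happen for graph-preserving $u$.

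Otherwise $P(u)$ has spectral radius less than one. Then $\det(I-zP(u))$ has no zero for $z\in[0,1]$, whence $F_0(u)>0$. Moreover $f(u)=e_{s_I}\tp(I-P(u))^{-1}b(u)$, and the Schur complement formula gives the claim.
\end{proof}

\begin{lemma}\label{lem:network}
Fix $w$. From a decomposition of width at most $w$ one can construct in polynomial time networks of dimension $4^{w+1}$ and width at most $w$ that compute $F_0$ and $F_1$.
\end{lemma}
\begin{proof}
The rows of $\prob$ sum to one on $R$, hence identically. So $K$ is a sum of contributions of transitions, apart from its last row. A transition $(s,t)$ with probability $g$ contributes $g$ at $(s,s)$. It also contributes $-g$ at $(s,t)$ if $t\in S^?$, and $g$ at $(s,*)$ if $t\in T$. We add the last row to the contribution of one transition leaving $s_I$.

Let $K_v$ be the sum of the contributions below $v$. Let $S_v$ be the set of states involved only below $v$, and let $\partial_v$ consist of $*$ and the states shared at $v$. Then $K_v$ vanishes outside the rows and columns $S_v\cup\partial_v$. Let $x_v$ list the minors
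\[
\det K_v[S_v\cup J,\;S_v\cup J']\qquad\text{for }J,J'\subseteq\partial_v\text{ with }|J|=|J'|,
\]
padded with zeros. The empty minor is $1$. At the root, the two minors are $F_0$ and $F_1$, and either can be listed first. At a leaf, the minors are polynomials in at most $w$ variables and can be computed by interpolation.

At an inner node, $K_v=K_{v'}+K_{v''}$. By multilinearity and Laplace expansion, a minor of a sum is a signed sum of products of a minor of the first summand and the complementary minor of the second. In a nonzero product, the first factor uses only indices in $S_{v'}\cup\partial_{v'}$. It uses all rows and columns in $S_{v'}$, because these belong to $S_v$ and vanish in $K_{v''}$. The first factor is therefore an entry of $x_{v'}$. Likewise the second is an entry of $x_{v''}$. This defines $\Phi_v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, given Theorem~\ref{thm:sign}]
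Rescale the parameters so that $R=[0,1]^V$. Each transition has at most $w$ parameters, so this takes polynomial time. Apply Theorem~\ref{thm:sign} to $F_1$. If $F_1\not\equiv0$, then by Lemma~\ref{lem:sign} the verdict $+$ implies $f(u)<\lambda$ and the verdict $-$ implies $f(u)>\lambda$. Either decides the specification.

If $F_1\equiv0$, apply Theorem~\ref{thm:sign} to $F_0$ instead. Almost all points of $R$ are graph preserving, so $F_0\not\equiv0$. Every verdict other than unknown now implies $f(u)=\lambda$, which again decides the specification. The last claim of the theorem is Lemma~\ref{lem:treewidth}.
\end{proof}

\begin{remark}[Expected rewards]
Suppose that $T$ is reached almost surely from every state for all $u\in R$. Replacing $b$ by a vector of polynomial state rewards proves Theorem~\ref{thm:main} for expected rewards. In the decomposition, the reward of $s$ then counts as a further transition, which involves $s$ and the parameters of the reward.
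\end{remark}

\section{Covering the Sign of a Network}\label{sec:cover}
This section proves Theorem~\ref{thm:sign}. We first construct samples and the coordinate systems they span. We then define labels and the rounding step, and finally prove soundness and coverage. Constants in $O(\cdot)$ may depend on $D$ and $w$.

\subsection{Preliminaries}
Let $N\ge2$ be the size of the network. We may assume that every parameter occurs in it. We scale the leaves and matrices by positive rationals so that $|x_v(u)|\le1$ on $[0,1]^V$ at each leaf and $\Phi_v\Phi_v\tp\preceq\frac19I$ at each inner node. This preserves the sign of $F$ and gives $|x_v(u)|\le1$ at all nodes.

Let $m_v$ be the number of inner nodes in the subtree of $v$, and let $m$ be their total number. Let $\Delta\ge1$ bound the sum of the degrees of the leaves. It bounds the degree of every $x_v$.

Let $L_v$ be the set of live parameters of $v$. The remaining parameters that occur below $v$ are its \emph{own} parameters $O_v$. For an inner node put $U_v=L_{v'}\cup L_{v''}$. Then $|U_v|\le2w$ and
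\begin{equation}\label{eq:split}
L_v\subseteq U_v,\qquad O_v=O_{v'}\uplus O_{v''}\uplus(U_v\setminus L_v).
\end{equation}
A leaf has no own parameters, and the root has no live ones. We write $x_v(p,\sigma)$, where $p$ assigns the live parameters and $\sigma$ the own ones.

We divide $[0,1]$ into $M\ge2$ intervals of equal length, where $M$ is fixed in Section~\ref{sec:finish}. Let $\Gamma$ be the set of their midpoints. A \emph{grid point} is an assignment with values in $\Gamma$. Let $q$ be $(2M)^\Delta$ times the product of all denominators in the scaled network. At grid points, all entries of all $x_v$ are integer multiples of $1/q$. We set
\[
B=D\lceil\log_2q\rceil,\qquad \tau=4^{-B},\qquad \eps=\frac1{80D^5m},\qquad \delta=\frac{\eta}{3Dm^2}.
\]
Note that $D\le B\le N^{O(1)}\log M$.

\subsection{Samples and test vectors}
A \emph{quadric set} at $v$ is a set of the form
\[ \{\sigma\in\Gamma^{O_v}\mid x_v(p,\sigma)\tp H\,x_v(p,\sigma)>h\}, \]
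with $p\in\Gamma^{L_v}$, a real symmetric matrix $H$, and $h\in\R$.

\begin{lemma}[Samples]\label{lem:samples}
In time polynomial in $N$, $M$ and $1/\delta$, one can compute nonempty sets $\Sigma_v\subseteq\Gamma^{O_v}$ of size at most $r=O(\delta^{-3}\log M)$ such that the densities of each quadric set at $v$ in $\Sigma_v$ and in $\Gamma^{O_v}$ differ by at most $m_v\delta$.
\end{lemma}
\begin{proof}
At a leaf, $\Sigma_v$ contains the empty assignment. At an inner node, let
\[ \Omega=\Sigma_{v'}\times\Sigma_{v''}\times\Gamma^{U_v\setminus L_v}. \]
When all parameters outside $O_{v'}$ are fixed, $x_v$ is a fixed linear function of $x_{v'}$. The corresponding sections of a quadric set at $v$ are thus quadric sets at $v'$. The same holds for $v''$. By~\eqref{eq:split}, passing from $\Gamma^{O_v}$ to $\Omega$ one factor at a time changes the density by at most $(m_{v'}+m_{v''})\delta$.

For fixed $p$, a quadric set is given by an open halfspace condition on $x_vx_v\tp\in\Q^{D^2}$. There are at most $M^w$ choices of $p$, and $|\Omega|\le r^2M^{2w}$. By Fact~\ref{fact:fixed}, we can list the $(rM)^{O(1)}$ subsets of $\Omega$ that arise. Fact~\ref{fact:approx} yields $\Sigma_v\subseteq\Omega$ with a further error $\delta$ and size $O(\delta^{-2}\log(rM))$. This size is at most $r$ if the constant in $r$ is large enough.
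\end{proof}

\begin{definition}[Test vectors]
The \emph{pool} of an inner node $v$ consists of the vectors $x_v(p,\sigma)$ for $\sigma\in\Sigma_v$, regarded as polynomials in $p$, and of $e_1,\dots,e_D$. Any $D-1$ members $y_2,\dots,y_D$ of the pool define a \emph{test vector} $\ell(p)$ by $\ell(p)\tp y=\det(y,y_2,\dots,y_D)$.
\end{definition}

There are at most $(r+D)^{D-1}$ test vectors, each of degree at most $D\Delta$. Up to sign, they include $e_1,\dots,e_D$. At a grid point, a test vector is either zero or satisfies
\begin{equation}\label{eq:range}
2^{-B}\le|\ell(p)|\le1 .
\end{equation}
The lower bound holds because its entries are multiples of $q^{-(D-1)}$. The upper bound is Hadamard's inequality.

The rest of the network will act on $v$ through a matrix $C\succeq0$ over which we have no control. Put
\[ \omega_C(x)=\tr\bigl(C\,(xx\tp+\tau I)\bigr)=x\tp Cx+\tau\tr C . \]
The next lemma bounds every such $C$ by a matrix built from test vectors, at a cost that is constant for most values of $x_v$.

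\begin{lemma}[Test vectors suffice]\label{lem:test}
Let $v$ be an inner node, $p\in\Gamma^{L_v}$, and $C\succeq0$. There is a nonnegative combination $\bar C$ of the matrices $\ell(p)\ell(p)\tp$, for test vectors $\ell$, such that $C\preceq D\bar C$ and
\[ \omega_{\bar C}(x_v(p,\sigma))\le2D^2\,\omega_C(x_v(p,\sigma)) \]
for all $\sigma\in\Gamma^{O_v}$ outside a set of density at most $Dm\delta$.
\end{lemma}
\begin{proof}
For $C=0$ take $\bar C=0$. Otherwise evaluate the pool at $p$. Divide each sample vector $x$ by $\omega_C(x)^{1/2}$ and each unit vector by $(\tr C)^{1/2}$. Every scaled vector $y$ satisfies $y\tp Cy\le1$. Let the columns of $Y$ be a basis of maximal volume among the scaled vectors. Let $\ell_1\tp,\dots,\ell_D\tp$ be the rows of $Y^{-1}$, and put
\[ \bar C=\sum_j\ell_j\ell_j\tp=(Y^{-1})\tp Y^{-1}. \]
Each $\ell_j$ is orthogonal to $D-1$ linearly independent members of the pool, so it is a multiple of a test vector. The matrix $Y\tp CY\succeq0$ has trace at most $D$. Hence $Y\tp CY\preceq DI$, that is, $C\preceq D\bar C$.

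By Fact~\ref{fact:volume}, $|\ell_j\tp y|\le1$ for all scaled vectors $y$. For the unit vectors, this gives $\tr\bar C\le D^2\tr C$. For the sample vectors, it says that the quadric set
\[ \{\sigma\mid(\ell_j\tp x_v(p,\sigma))^2>\omega_C(x_v(p,\sigma))\} \]
does not meet $\Sigma_v$. By Lemma~\ref{lem:samples}, its density in $\Gamma^{O_v}$ is at most $m\delta$. Outside these $D$ sets, $x=x_v(p,\sigma)$ satisfies
\[ \omega_{\bar C}(x)\le D\,\omega_C(x)+D^2\tau\tr C\le2D^2\,\omega_C(x).\qedhere \]
\end{proof}

\noindent
The matrices $C$ and $\bar C$ occur only in the analysis. The algorithm never computes them.

\subsection{Enclosures and labels}
\begin{definition}[Enclosure]
An \emph{enclosure} is a pair $(c,Q)$ with $c\in\R^D$ and $Q\succeq0$. It \emph{$\kappa$-encloses} $x$ if $(x-c)(x-c)\tp\preceq\kappa Q$. Its \emph{moment matrix} is $cc\tp+Q$. It is \emph{small} if its moment matrix has trace at most $1$.
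\end{definition}

The \emph{product} at $v$ of enclosures $(c',Q')$ and $(c'',Q'')$ is the enclosure $(c,Q)$ with
\begin{align*}
c&=\Phi_v(c'\otimes c''),\\
Q&=\Phi_v\bigl(Q'\otimes c''(c'')\tp+c'(c')\tp\otimes Q''+Q'\otimes Q''\bigr)\Phi_v\tp+\tfrac\tau2I .
\end{align*}
If the factors have moment matrices $X'$ and $X''$, the product has moment matrix
\begin{equation}\label{eq:moment}
Z=\Phi_v(X'\otimes X'')\Phi_v\tp+\tfrac\tau2I .
\end{equation}

A label describes an enclosure in coordinates given by test vectors. These coordinates move with the live parameters.

\begin{definition}[Labels]\label{def:labels}
A \emph{proper label} of an inner node $v$ consists of test vectors $\ell_1,\dots,\ell_D$, integers $k_1,\dots,k_D\in[0,2B]$, a vector $a$, and a symmetric matrix $A$. The entries of $a$ and $A$ are multiples of $\eps$ in $[-1,1]$. Its \emph{frame} is the matrix $G(p)$ with rows $2^{k_j}\ell_j(p)\tp$, and we require $\det G\not\equiv0$. At a point where $G$ is invertible, the label \emph{denotes} the pair
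\[ \Bigl(G^{-1}a,\;\;G^{-1}\bigl(A+(D+1)\eps I\bigr)(G^{-1})\tp\Bigr). \]
At such a point, it \emph{fits} an enclosure $(c,Q)$ if all entries of $Gc-a$ and of $GQG\tp-A$ lie in $[-\eps,\eps]$.

The single label of a leaf $v$ is proper, has frame $I$, and denotes $(x_v(p),0)$.
\end{definition}

The number of proper labels of a node is at most
\begin{equation}\label{eq:labels}
\Lambda=(r+D)^{D^2}(2B+1)^D(2/\eps+1)^{D+D^2}\le(N\eta^{-1}\log M)^{O(1)} .
\end{equation}
If a label fits $(c,Q)$, then
\begin{equation}\label{eq:fit}
GQG\tp+\eps I\;\preceq\;A+(D+1)\eps I\;\preceq\;GQG\tp+(2D+1)\eps I .
\end{equation}
In particular, the pair it denotes is an enclosure.

\begin{lemma}[Enclosures propagate]\label{lem:enclose}
Let $(c',Q')$ $\kappa'$-enclose $x'$ and let $(c'',Q'')$ $\kappa''$-enclose $x''$. If a label of $v$ fits their product at some point, then the enclosure it denotes there $\kappa$-encloses $x=\Phi_v(x'\otimes x'')$, where $1+\kappa=(1+\kappa')(1+\kappa'')(1+D\eps)$.
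\end{lemma}
\begin{proof}
Let $(c,Q)$ be the product. With $y'=x'-c'$ and $y''=x''-c''$ we have
\[ x-c=\Phi_v\,(y'\otimes c''+c'\otimes y''+y'\otimes y''). \]
By Fact~\ref{fact:sum}, the product $\kappa_0$-encloses $x$ for $\kappa_0=\kappa'+\kappa''+\kappa'\kappa''$. Next, write $Gx-a=G(x-c)+y$ with $y=Gc-a$. Since the label fits, $yy\tp\preceq D\eps\cdot\eps I$. Fact~\ref{fact:sum} and~\eqref{eq:fit} give
\[ (Gx-a)(Gx-a)\tp\preceq(\kappa_0+D\eps)(GQG\tp+\eps I)\preceq\kappa\,\bigl(A+(D+1)\eps I\bigr). \]
Multiply by $G^{-1}$ on the left and by its transpose on the right.
\end{proof}

\subsection{Rounding}
We now choose a fitting label that is accurate on all test vectors at once.

\begin{lemma}[Rounding]\label{lem:round}
Let $p\in\Gamma^{L_v}$, and let $(c,Q)$ be the product at $v$ of two small rational enclosures, with moment matrix $Z$. One can compute in polynomial time a proper label that fits $(c,Q)$ at $p$ and denotes a small enclosure there. The moment matrix $X$ of that enclosure satisfies $X\preceq Z+5D\eps E$ for a matrix $E\succeq0$ such that
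\begin{equation}\label{eq:envelope}
\ell(p)\tp E\,\ell(p)\le4D\;\ell(p)\tp Z\,\ell(p)\qquad\text{for all test vectors }\ell .
\end{equation}
\end{lemma}
\begin{proof}
We omit the argument $p$. By~\eqref{eq:moment}, $Z\succeq\frac\tau2I$ and $\tr Z\le\frac19+\frac{D\tau}2\le\frac12$. For a nonzero test vector $\ell$, inequality~\eqref{eq:range} gives $2^{-4B-1}\le\ell\tp Z\ell\le1$. So there is an integer $k(\ell)\in[0,2B]$ with
\[ \tfrac14<4^{k(\ell)}\,\ell\tp Z\ell\le1 . \]
Let the rows of $G$ be a basis of maximal volume among the vectors $2^{k(\ell)}\ell$, found by exhaustive search. The diagonal entries of $GZG\tp=(Gc)(Gc)\tp+GQG\tp$ are at most $1$. Hence all entries of $Gc$ and of $GQG\tp$ lie in $[-1,1]$. Round them towards zero to multiples of $\eps$ to obtain $a$ and $A$. The resulting label fits $(c,Q)$.

The entries of $aa\tp-(Gc)(Gc)\tp$ lie in $[-2\eps,2\eps]$. Together with~\eqref{eq:fit}, this gives
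\[ GXG\tp\preceq GZG\tp+(4D+1)\eps I . \]
So $X\preceq Z+5D\eps E$ for $E=G^{-1}(G^{-1})\tp$.

By Fact~\ref{fact:volume}, the entries of $2^{k(\ell)}\ell\tp G^{-1}$ lie in $[-1,1]$. Thus $4^{k(\ell)}\ell\tp E\ell\le D$, which proves~\eqref{eq:envelope}. For the unit vectors, \eqref{eq:envelope} yields $\tr E\le4D\tr Z$. Therefore $\tr X\le(1+20D^2\eps)\tr Z\le1$.
\end{proof}

For a grid point $u\in\Gamma^V$, the \emph{ideal run} assigns labels bottom-up. At each inner node it applies Lemma~\ref{lem:round} to the product of the enclosures denoted at $u$ by the labels of the children. All these enclosures are small, so the run is always defined. Let $X_v$ be the moment matrix of the enclosure at $v$. It depends only on the values of $L_v\cup O_v$.

The following lemma is the core of the proof. Its statement for \emph{all} matrices $C$ is what lets the exceptional sets add up along the tree, instead of multiplying.

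\begin{lemma}[Precision]\label{lem:precision}
Let $\rho=1+40D^5\eps$. For every node $v$, every $p\in\Gamma^{L_v}$, and every $C\succeq0$,
\[ \tr(CX_v)\le\rho^{m_v}\,\omega_C(x_v) \]
holds for all $\sigma\in\Gamma^{O_v}$ outside a set of density at most $m_v\,Dm\delta$.
\end{lemma}
\begin{proof}
At a leaf, $X_v=x_vx_v\tp$. Let $v$ be an inner node. Take $\bar C$ from Lemma~\ref{lem:test} and put $C^+=C+20D^3\eps\,\bar C$. This matrix does not depend on $\sigma$.

\emph{The rounding step.} Let $Z$ and $E$ be as in Lemma~\ref{lem:round}. By~\eqref{eq:envelope} and the form of $\bar C$, we have $\tr(CE)\le D\tr(\bar CE)\le4D^2\tr(\bar CZ)$. For every $\sigma$, therefore,
\begin{equation}\label{eq:step1}
\tr(CX_v)\le\tr(C^+Z)=\tr\bigl(W(X_{v'}\otimes X_{v''})\bigr)+\tfrac\tau2\tr C^+,
\end{equation}
where $W=\Phi_v\tp C^+\Phi_v\succeq0$.

\emph{The children.} Write $\sigma=(\sigma',\sigma'',\nu)$ according to~\eqref{eq:split}. Put $T'=x_{v'}x_{v'}\tp+\tau I$ and $T''=x_{v''}x_{v''}\tp+\tau I$. Fixing $\nu$ and $\sigma''$ fixes $X_{v''}$ and the live parameters of $v'$. The linear form $Y\mapsto\tr(W(Y\otimes X_{v''}))$ on symmetric matrices is nonnegative for $Y\succeq0$. It thus equals $\tr(C_1Y)$ for some $C_1\succeq0$ that does not depend on $\sigma'$. The induction hypothesis for $v'$ and $C_1$ gives
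\[ \tr\bigl(W(X_{v'}\otimes X_{v''})\bigr)\le\rho^{m_{v'}}\tr\bigl(W(T'\otimes X_{v''})\bigr). \]
Fixing $\nu$ and $\sigma'$ instead fixes $T'$, and the induction hypothesis for $v''$ gives
\[ \tr\bigl(W(T'\otimes X_{v''})\bigr)\le\rho^{m_{v''}}\tr\bigl(W(T'\otimes T'')\bigr). \]
Averaging over the fixed coordinates shows that both inequalities hold outside a set of $\sigma$ of density at most $(m_{v'}+m_{v''})Dm\delta$.

Since $|x_{v'}|$, $|x_{v''}|$ and $\tau$ are at most $1$,
\[ \Phi_v(T'\otimes T'')\Phi_v\tp\preceq x_vx_v\tp+3\tau\,\Phi_v\Phi_v\tp\preceq x_vx_v\tp+\tfrac\tau3I . \]
With~\eqref{eq:step1} and $\frac13+\frac12\le1$, we obtain $\tr(CX_v)\le\rho^{m_{v'}+m_{v''}}\,\omega_{C^+}(x_v)$.

\emph{Back to $C$.} By Lemma~\ref{lem:test}, outside a further set of density at most $Dm\delta$,
\[ \omega_{C^+}(x_v)=\omega_C(x_v)+20D^3\eps\,\omega_{\bar C}(x_v)\le\rho\,\omega_C(x_v). \]
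As $m_v=m_{v'}+m_{v''}+1$, the claim follows.
\end{proof}

\subsection{From grid points to boxes}
The ideal run treats single points. We now make its labels valid on whole boxes. This is possible because the number of labels grows only polylogarithmically with $M$.

Consider an inner node $v$ and proper labels of $v'$, $v''$ and $v$, with frames $G'$, $G''$ and $G$. Apply the product formulas to the pairs denoted by the first two labels. The result $(c,Q)$ consists of rational functions of the parameters $U_v$. The \emph{guards} of the triple are $\det G'$, $\det G''$, $\det G$, and the polynomials
\[ (\det G'\cdot\det G'')^2\,(\eps\pm z)\qquad\text{for each entry $z$ of $Gc-a$ or $GQG\tp-A$.} \]
Over all triples, $v$ has $O(\Lambda^3)$ guards. Each has degree $O(\Delta)$ and at most $2w$ variables.

A \emph{cell} of $v$ is a choice of one of the $M$ intervals for each parameter in $U_v$. It is \emph{clean} if no guard of $v$, other than the zero polynomial, vanishes anywhere on its closure. Every guard has constant sign on a clean cell. So all frames of $v$ and its children are invertible there, and a label that fits the product at the midpoint fits it throughout the cell. Cleanness can be tested by Fact~\ref{fact:fixed}. By Lemma~\ref{lem:grid}, the fraction of cells that are not clean is
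\begin{equation}\label{eq:unclean}
O(\Lambda^3\Delta^{2w}/M).
\end{equation}

\begin{definition}[The covering automaton]
The automaton has the tree of the network, and each inner node $v$ reads $U_v$. The labels of $v$ are its proper labels and a label $\bot$.

The table entry for two labels and a cell is $\bot$ unless both labels are proper, the cell is clean, and both labels denote small enclosures at its midpoint. In that case the entry is the label that Lemma~\ref{lem:round} returns for the product of these enclosures.

A proper root label denotes a constant pair $(c,Q)$. Its verdict is the sign of $c_1$ if $Q\succeq0$ and $20c_1^2>Q_{11}$. All other verdicts are unknown.
\end{definition}

A parameter is read exactly by the inner nodes on the paths from its occurrences to the lowest inner node above all of them. These nodes are connected, so we have defined a box automaton.

\begin{lemma}[Soundness]\label{lem:sound}
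If $u\in[0,1]^V$ leads to a proper root label denoting $(c,Q)$, then $(F(u)-c_1)^2\le Q_{11}/20$. Consequently, the verdicts $+$ and $-$ are always correct.
\end{lemma}
\begin{proof}
All labels assigned for $u$ are proper, and all cells containing $u$ are clean. The label of each inner node fits the product of the enclosures of its children at the midpoint of the cell, hence also at $u$. By Lemma~\ref{lem:enclose} and induction, the enclosure it denotes at $u$ $\kappa_v$-encloses $x_v(u)$, where $\kappa_v=(1+D\eps)^{m_v}-1$. At the root, $\kappa_v\le\exp(1/80)-1<1/20$.
\end{proof}

\subsection{Coverage and running time}\label{sec:finish}
\begin{proof}[Proof of Theorem~\ref{thm:sign}]
Choose $M$ so that $\Delta/M$ and $m$ times the bound~\eqref{eq:unclean} are both at most $\eta/3$. By~\eqref{eq:labels}, it suffices that $M\ge(N\eta^{-1}\log M)^{c_0}$ for a constant $c_0$. This holds for $M=\lceil N/\eta\rceil^{c}$ with a sufficiently large constant $c$.

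The samples, labels and guards can now be computed in time $(N/\eta)^{O(1)}$. The tables have at most $m(\Lambda+1)^2M^{2w}$ entries. Each entry is computed by exact arithmetic on numbers of polynomial length. The lengths do not accumulate along the tree, since labels are defined directly from values of the network.

If $F\equiv0$, then $F$ vanishes on the sample of the root. If $F\not\equiv0$, the quadric set $\{F^2>0\}$ has density at least $1-\eta/3>m\delta$ by Fact~\ref{fact:zeros}, so it meets that sample. This decides whether $F\equiv0$.

Let $F\not\equiv0$. Claim~1 is Lemma~\ref{lem:sound}. The verdict of a point depends only on its intervals, so for Claim~2 we may count grid points. We discard three sets of grid points $u$, each of density at most $\eta/3$:
\begin{itemize}
\item those that lie in an unclean cell of some node;
\item those with $F(u)=0$;
\item the exceptions of Lemma~\ref{lem:precision} for the root and $C=e_1e_1\tp$.
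\end{itemize}
On any remaining $u$, the automaton performs the ideal run. Let the root label denote $(c,Q)$. Since $F(u)$ is a nonzero multiple of $1/q$, we have $\tau\le F(u)^2$. Also $\rho^m\le\exp(1/2)<2$. Lemma~\ref{lem:precision} thus gives
\[ Q_{11}\le c_1^2+Q_{11}\le2\,(F(u)^2+\tau)\le4F(u)^2 . \]
So $\beta=(Q_{11}/20)^{1/2}$ is at most $|F(u)|/\sqrt5<|F(u)|/2$. By Lemma~\ref{lem:sound}, $|c_1|\ge|F(u)|-\beta>\beta$. The verdict of $u$ is therefore $+$ or $-$.
\end{proof}

\section{Limits of Covering}\label{sec:limits}
This section shows that the restrictions in Theorem~\ref{thm:main} are needed. Only the first proposition concerns a complexity class. The others bound the size of the output.

\subsection{Verification}
\begin{proposition}\label{prop:hard}
There is a constant $w$ such that deciding whether a reachability specification holds throughout a given box is coNP-hard for pMCs with a decomposition of width at most $w$. This holds even for acyclic pMCs and graph-preserving boxes.
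\end{proposition}
\begin{proof}
Let positive integers $a_1,\dots,a_d$ be an instance of \textsc{Partition}. Put $h=\sum_ia_iu_i/\sum_ia_i$ and
\[ f=\tfrac12h(1-h)+\tfrac1{2d}\textstyle\sum_i\bigl(u_i^2+(1-u_i)^2\bigr). \]
On $[\frac14,\frac34]^d$ we have $f\le\frac18+\frac5{16}=\frac7{16}$. Equality holds exactly if all $u_i\in\{\frac14,\frac34\}$ and $h=\frac12$. Hence $\spec{<7/16}$ holds throughout this box if and only if the instance has no solution.

To realise $f$, choose one of two branches with a fair coin, and scan the positions $i=1,\dots,d$. The first branch starts with two tokens. Each token still held is dropped at $i$ with probability $a_i/(a_i+\dots+a_d)$, independently, and a coin of bias $u_i$ is then tossed for it. The branch succeeds if the first token gets heads and the second gets tails. The second branch stops at $i$ with probability $1/(d-i+1)$, and succeeds if two tosses of bias $u_i$ agree. Position $i$ has a bounded number of states, leads only to position $i+1$ or to absorbing states, and contains all occurrences of $u_i$. Joining the positions in order gives bounded width.
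\end{proof}

\subsection{Lists of boxes}
\begin{proposition}\label{prop:boxes}
There are pMCs of bounded width with $d$ parameters and $O(d)$ states for which covering a fraction $c$ of $[0,1]^d$ takes at least $c\,2^d$ accepting or rejecting boxes.
\end{proposition}
\begin{proof}
Realise $f=\frac1d\sum_iu_i$ by a scan as above, and take $\spec{\le1/2}$. The upper corner $b$ of an accepting box satisfies $\sum_ib_i\le d/2$. The volume of the box is therefore at most $\prod_ib_i\le2^{-d}$. Rejecting boxes are symmetric.
\end{proof}

\subsection{Unbounded width}
\begin{proposition}\label{prop:width}
There is a constant $\gamma>0$ such that, for all even $d\ge4$ and all integers $n\ge16$, some acyclic pMC with $d$ parameters and at most $3dn$ states has the following property. Every sound box automaton over $[0,1]^d$ for $\spec{\le1/2}$ with coverage $c$ has size at least $\frac c2(n/16)^{\gamma d}$.
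\end{proposition}

For $n=32$, this bound is exponential in the number of states. For fixed $d$ and growing $n$, it shows that the degree of the polynomial in Theorem~\ref{thm:main} must grow at least linearly with $w$.

\begin{proof}
Take a cubic graph on the parameters in which each vertex set of size between $d/3$ and $2d/3$ has at least $\gamma_0d$ outgoing edges. Such graphs exist for an absolute constant $\gamma_0>0$~\cite{Bollobas}. We use the parity chain of the polynomials $u_iu_j-k/n$, for all edges $\{i,j\}$ and $0<k<n$. Up to a global sign and a null set, $f-\frac12$ has the sign
\[ \prod_{\{i,j\}}\chi(u_i,u_j),\qquad\text{where }\chi(x,y)=(-1)^{\lfloor nxy\rfloor}. \]

\emph{The automaton yields few product sets.} For a node $v$ of the automaton, let $O_v$ be the set of parameters read only in its subtree. Take a lowest node with $|O_v|\ge d/3$. Choose $J$ with $O_{v'}\cup O_{v''}\subseteq J\subseteq O_v$ and $d/3\le|J|\le2d/3$. Fix an entry of the table of $v$, and with it the intervals of $U_v$. Whether the children receive the labels of this entry now depends only on parameters in $J$. Given the label of $v$, the verdict depends only on parameters outside $J$. So the points that use this entry and are accepted form a product of a subset of $[0,1]^J$ and a subset of $[0,1]^{V\setminus J}$. The same holds for those that are rejected. It remains to bound the volume of such a product set by $(16/n)^{\gamma d}$.

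\emph{One edge.} We have $\chi(x,y)=\frac4\pi\sum_{j\text{ odd}}j^{-1}\sin(\pi jnxy)$ almost everywhere, with uniformly bounded partial sums. By Plancherel's theorem, the kernel $\sin(\pi jnxy)$ has operator norm at most $(2/(jn))^{1/2}$ on $L^2[0,1]$. Since $\sum_{j\text{ odd}}j^{-3/2}<2$, the kernel $\chi$ has operator norm at most $4/\sqrt n$.

\emph{Many edges.} Among the edges leaving $J$, greedily select an induced matching of $k\ge\gamma_0d/13$ edges. Fix all unmatched parameters, and call the matched ones $x,y\in[0,1]^k$. The sign takes the form $\alpha(x)\beta(y)\prod_i\chi(x_i,y_i)$ with $|\alpha|=|\beta|=1$. Operator norms multiply under tensor products, so its integral over any product set has absolute value at most $(16/n)^{k/2}$. This bound survives integration over the unmatched parameters. On our product sets the sign is constant almost everywhere, by soundness, so the bound applies to their volume. Take $\gamma=\gamma_0/26$.
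\end{proof}

\subsection{Nondeterminism}
In a parametric Markov decision process (pMDP), a state may offer a choice between several distributions. We call an instantiation accepting if the specification holds under all strategies, which is the demonic relation of~\cite{source}.

\begin{proposition}\label{prop:mdp}
For every $n\ge1$ there is an acyclic pMDP with one parameter and $2n+5$ states, and a reachability specification, such that covering a fraction $c$ of $[0,1]$ takes at least $c\,2^{n+1}$ accepting or rejecting intervals.
\end{proposition}
\begin{proof}
All unspecified probability goes to a sink. States $s_0$ and $t_0$ move to the target with probabilities $p$ and $1-p$. In $s_{i+1}$, the strategy chooses $s_i$ or $t_i$, and the move succeeds with probability $\frac12$. State $t_{i+1}$ moves to $s_i$ and $t_i$ with probability $\frac14$ each, and to the target with probability $8^{-i-1}$.

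Let $\alpha_i$ and $\beta_i$ be $2^i$ times the maximal reachability probabilities from $s_i$ and $t_i$. Then $\alpha_{i+1}=\max(\alpha_i,\beta_i)$ and $\beta_{i+1}=\frac12(\alpha_i+\beta_i)+4^{-i-1}$. Define $g_0=2p-1$ and $g_{i+1}=2|g_i|-1$. Induction gives
\[ \alpha_i-\beta_i=4^{-i}g_i,\qquad \tfrac12(\alpha_i+\beta_i)+p(1-p)=1-4^{-i-1}(1+g_i^2). \]
Indeed, both sides of the second equation increase by $4^{-i-1}(|g_i|+\frac12)$ from $i$ to $i+1$.

The initial state moves to $s_n$ and $t_n$ with probability $\frac14$ each, and to the target with probability $2^{-n-1}p(1-p)$. Its maximal reachability probability is $2^{-n-1}(1-4^{-n-1}(1+g_n^2))$. This is at most $\lambda=2^{-n-1}(1-5\cdot4^{-n-2})$ exactly if $|g_n|\ge\frac12$. The function $g_n$ oscillates between $-1$ and $1$ with slopes $\pm2^{n+1}$. Hence no accepting or rejecting interval for $\spec{\le\lambda}$ is longer than $2^{-n-1}$.
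\end{proof}

\section{Related Work and Discussion}\label{sec:related}

\paragraph{Parameter space partitioning.}
The problem and the refinement loop are presented in~\cite{source}, with parameter lifting~\cite{QDJJK} as the main verification engine. Generalised parameter lifting~\cite{GPL} admits regions that are not graph preserving, and verifies some models with up to a hundred parameters. As covering procedures, these methods list boxes and are subject to Proposition~\ref{prop:boxes}. Convex optimisation handles many parameters~\cite{Tale}, but searches for a single satisfying instantiation.

\paragraph{Complexity.}
For a fixed number of parameters, solution functions can be computed and regions verified in polynomial time~\cite{Baier}. Hardness results for the general case are collected in~\cite{JKPW}. The exact volume of the accepting set is \#P-hard to compute already at bounded width, since this set can be the intersection of a cube with a halfspace~\cite{DyerFrieze}.

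\paragraph{Statistical guarantees.}
Scenario and PAC methods~\cite{Scenario,PAC} estimate the accepting fraction, or fit a surrogate for the solution function, from random instantiations. They need no structural assumption. Their guarantees allow a small set of misclassified points, which approximate synthesis does not.

\paragraph{Bounded treewidth.}
Low treewidth speeds up the analysis of parameter-free Markov models~\cite{Asadi}. It also yields approximation schemes for credal networks~\cite{Maua} and for polynomial optimisation~\cite{BM}. These schemes approximate values up to a tolerance, and Example~\ref{ex:parity} shows why that gives no bound on coverage. The dynamic programme over minors in Lemma~\ref{lem:network} is standard.

\paragraph{Sandwiching and regularity.}
The closest predecessors of Theorem~\ref{thm:sign} are the small branching programs that approximate a halfspace from inside and outside~\cite{MZ,Knapsack}. They rely on a total order on the intermediate states, which vectors under signed bilinear maps do not have. The regularity lemma for semi-algebraic relations~\cite{FPS} covers most of a product space by homogeneous product sets. Its bound is polynomial for a fixed number of factors, whereas here the number of factors is part of the input.

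\paragraph{Origins of the techniques.}
Lemma~\ref{lem:samples} follows the merge-and-reduce approach to $\eps$-approximations~\cite{CM,Chazelle}. Lemma~\ref{lem:test} is a relative-error analogue of the test set lemma in range searching~\cite{Matousek}. Bases of maximal volume are also known as Auerbach bases or barycentric spanners~\cite{AK}. Ellipsoids are a classical remedy for the growth of enclosures in validated numerics~\cite{Neumaier}. What is new is their combination in the invariant of Lemma~\ref{lem:precision}, together with frames that move with the shared parameters. Proposition~\ref{prop:width} uses the rectangle method of knowledge compilation~\cite{Bova}. Proposition~\ref{prop:mdp} uses the expansion of a parabola into sawtooth functions~\cite{Yarotsky}.

\section{Conclusion and Future Work}\label{sec:conclusion}
For pMCs with a decomposition of bounded width, all but an inverse polynomial fraction of a well-defined box can be classified soundly in polynomial time. This holds for every number of parameters and every threshold, although verification remains hard on this class. It requires representing the boxes collectively, and giving up the attempt to verify them one at a time.

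\paragraph{Future work.}
Our exponent is exponential in the width, while the lower bound is linear. Working with Schur complements in place of all minors might narrow this gap. We use the sample of each node to create every possible label, and an implementation would have to create labels on demand. For decision processes, Proposition~\ref{prop:mdp} excludes a guarantee for all thresholds. It remains to identify restrictions on the nondeterminism under which such a guarantee returns.

\end{document}
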